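# Sharp Short-Time Cost of Real Surface Reaction and Convection in the Null Control of Stochastic Parabolic Equations with Dynamic Boundary Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the null controllability cost of an anisotropic stochastic parabolic equation with dynamic boundary conditions depends on its real surface reaction and convection coefficients, of sizes $a$ and $b$. For fixed control time and bulk coefficients, the known bound for the logarithm of the cost involves $a^{2/3}$ and $b^2$. We determine the true order. If the bulk lower-order coefficients vanish and $T$ is below a threshold independent of $a$ and $b$, the logarithm of the worst-case cost is comparable to
$$R+\frac{b}{\sqrt{\log(e+b/R)}},\qquad R=1+\frac1T+\sqrt a .$$
This holds uniformly in $(T,a,b)$, in every bounded $C^4$ domain of dimension at least two, and for every interior control region. The lower bound comes from a moving train of wells on the boundary, which produces a Floquet multiplier close to $-1$. The upper bound holds for all $T>0$ and allows random bulk and surface coefficients. It uses the loss of $L^1$ mass of sign-changing solutions, and it is false for complex coefficients.

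## 1. Introduction and Main Results

Let $G\subset\mathbb R^N$, $N\ge2$, be bounded, open and connected, with $C^4$ boundary $\Gamma$ and outer normal $\nu$. Let $G_0\Subset G$ be open and nonempty. For $T>0$, put
$$Q=(0,T)\times G,\qquad \Sigma=(0,T)\times\Gamma,\qquad Q_0=(0,T)\times G_0 .$$
We work with a real Brownian motion $W$ and its augmented natural filtration.

The matrices $\mathcal A\in C^2(\overline G)$ and $\mathcal A_\Gamma\in C^1(\Gamma)$ are symmetric and bounded below by $\beta_0I$, with $0<\beta_0\le1$. The matrix $\mathcal A_\Gamma$ preserves tangent vectors. We write
$$L=\nabla\cdot(\mathcal A\nabla),\qquad L_\Gamma=\nabla_\Gamma\cdot(\mathcal A_\Gamma\nabla_\Gamma),\qquad \partial_\nu^{\mathcal A}=\nu\cdot\mathcal A\nabla .$$
Unless indicated otherwise, positive constants depend only on $G,G_0,\mathcal A,\mathcal A_\Gamma$.

We regard $\mathbb L^p=L^p(G)\times L^p(\Gamma)$ as the $L^p$ space of the measure $dx+d\sigma$, with norm $\|\cdot\|_p$ and pairing $\langle\cdot,\cdot\rangle$. The space $\mathbb H^k$ consists of the pairs in $H^k(G)\times H^k(\Gamma)$ whose second entry is the trace of the first. One letter denotes a pair, and $|w|_G:=\|w\|_{L^1(G)}$.

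Consider the controlled system
$$
\begin{cases}
dy-Ly\,dt=(a_1y+B_1\cdot\nabla y+\mathbb 1_{G_0}u)\,dt+v_1\,dW&\text{in }Q,\\
dy_\Gamma-L_\Gamma y_\Gamma\,dt+\partial_\nu^{\mathcal A}y\,dt=(a_2y_\Gamma+B_2\cdot\nabla_\Gamma y_\Gamma)\,dt+v_2\,dW&\text{on }\Sigma,\\
y_\Gamma=y|_\Gamma\ \text{ on }\Sigma,\qquad (y,y_\Gamma)(0)=Y_0,
\end{cases}\tag{1.1}
$$
where $a_i,B_i$ are **real**, bounded and adapted. Its cost $\mathcal K_T$ is the least constant such that every $Y_0\in L^2_{\mathcal F_0}(\Omega;\mathbb L^2)$ can be driven to zero at time $T$ by adapted controls satisfying
$$\mathbb E\big(\|u\|_{L^2(Q_0)}^2+\|v_1\|_{L^2(Q)}^2+\|v_2\|_{L^2(\Sigma)}^2\big)\le\mathcal K_T\,\mathbb E\|Y_0\|_2^2 .$$
Boulite, Elgrou, Maniar and Rhandi [1, Theorem 1.2] obtained
$$\log\mathcal K_T\le C\Big(1+\frac1T+\sum_{i=1}^2\big(\|a_i\|_\infty^{2/3}+T\|a_i\|_\infty+(1+T)\|B_i\|_\infty^2\big)\Big).\tag{1.2}$$
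Bulk and surface coefficients enter (1.2) in the same way. Our aim is to find exactly how far the surface part can be improved. For $R\ge1$ and $b\ge0$, set
$$\Lambda(R,b)=R+\frac b{\sqrt{\log(e+b/R)}} .$$

Our first result is a lower bound.

**Theorem 1.1.** *There exist $T_0\in(0,1]$ and $c>0$ with the following property. For all $T\in(0,T_0]$ and $a,b\ge0$, there are a constant $a_2\in[0,a]$ and a real, deterministic, time-periodic tangential field $B_2\in C^1(\mathbb R\times\Gamma)$ with $|B_2|\le b$ such that, for $a_1=0$ and $B_1=0$,*
$$\log\mathcal K_T\ge c\,\Lambda\big(1+T^{-1}+\sqrt a,\ b\big).$$

The second shows that no other real coefficients, even random ones, do worse.

**Theorem 1.2.** *For all $T>0$ and all real, bounded, adapted coefficients,*
$$\log\mathcal K_T\le C\,\Lambda\big(1+T^{-1}+\|a_1\|_\infty^{2/3}+\|B_1\|_\infty^2+\|a_2\|_\infty^{1/2},\ \|B_2\|_\infty\big).$$

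Let $\mathcal K^*(T,a,b)$ be the supremum of $\mathcal K_T$ over real coefficients with $a_1=0$, $B_1=0$, $|a_2|\le a$ and $|B_2|\le b$. The two theorems determine its order.

**Corollary 1.1.** *Uniformly in $0<T\le T_0$ and $a,b\ge0$,*
$$\log\mathcal K^*(T,a,b)\asymp\Lambda\big(1+T^{-1}+\sqrt a,\ b\big).$$
*In particular, for fixed $T\le T_0$ and large $a,b$,*
$$\log\mathcal K^*(T,a,0)\asymp\sqrt a,\qquad \log\mathcal K^*(T,0,b)\asymp\frac b{\sqrt{\log b}} .$$

The proofs rest on two mechanisms.

- **Moving wells.** A surface drift of size $b$ can hold mass in wells of depth $D$ and spacing $D/b$. We move the wells along a closed curve so that each replaces the next in a time $P\asymp D/b^2$. A degree argument gives a solution that reverses its sign every period. Such a solution penetrates only a depth $\sqrt P$ into $G$. Keeping the leakage small requires $D\asymp\log(b/R)$, which accounts for the square root of the logarithm.
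- **Cancellation of mass.** A solution that is small in $Q_0$ must oscillate on $\Gamma$, in space or time, at a small parabolic scale $\delta$. Its positive and negative parts then cancel, and a fraction $e^{-C(1+b^2\delta^2)}$ of its mass disappears in time $\delta^2$. We compare this loss with the growth of the Carleman weight at a single, well-chosen time.

For Dirichlet conditions, the exponents $2/3$ and $2$ go back to [7, 5]. Duyckaerts, Zhang and Zuazua [6] proved optimality results for systems with bulk coefficients. For deterministic dynamic boundary conditions, null controllability is due to Maniar, Meyries and Schnaubelt [14]. Drifts and explicit costs were treated in [9, 2]. These works and [1] absorb the surface coefficients into a Carleman inequality. We know of no earlier lower bound in terms of the surface convection, and of no upper bound sublinear in $\|B_2\|_\infty$.

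Several ingredients have antecedents. Le Balc'h [12] used $L^1$ estimates to improve observability constants for nonnegative solutions. Laurent and Léautaud [11] obtained lower bounds for stationary bulk gradient drifts from Agmon estimates. The lower bound $e^{c/T}$ is classical for static boundary conditions [15]. Our drift is a Doob transform. Lemma 2.3 is an analytic version of the Girsanov and Doeblin arguments, and Lemma 2.4 is the classical skin effect. The principle that full diffusion controls reduce the stochastic problem to a samplewise one is due to Lü and Wang [13]; Section 6 uses a dual form of it.

**Remark 1.1.** Real coefficients are essential in Theorem 1.2. In the unit disc with identity diffusions, take $B_2=ib\,e_\theta$. The adjoint generator is then self-adjoint. Testing it on $(x_1+ix_2)^k$, with $k=\lfloor b/2\rfloor$ and $b$ large, gives an eigenvalue at least $cb^2$. By Lemma 2.4, the cost is at least $e^{cb}$ for $T\le1$. Hence no argument that also applies to complex coefficients, such as absorption in a Carleman inequality, can prove Theorem 1.2.

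**Remark 1.2.** The proofs also give both theorems for the deterministic equation with the single control $u$. We make no claim about the lower bound for $T>T_0$, or about the optimality of the bulk exponents.

Section 2 collects the tools. Section 3 constructs the Floquet solution, from which Section 4 derives Theorem 1.1. Section 5 proves a deterministic observability inequality, and Section 6 deduces Theorem 1.2.

## 2. Preliminaries and $\mathbb L^1$ Estimates

Define $\mathbf A,\mathbf C(t):\mathbb H^1\to\mathbb H^{-1}:=(\mathbb H^1)'$ by
$$\langle\mathbf Aw,\phi\rangle=-\int_G\mathcal A\nabla w\cdot\nabla\phi-\int_\Gamma\mathcal A_\Gamma\nabla_\Gamma w\cdot\nabla_\Gamma\phi,$$
$$\langle\mathbf Cw,\phi\rangle=\int_Gw(a_1\phi+B_1\cdot\nabla\phi)+\int_\Gamma w(a_2\phi+B_2\cdot\nabla_\Gamma\phi).$$
The adjoint of (1.1) is $dz=-(\mathbf A+\mathbf C)z\,dt+Z\,dW$. By duality [1, Section 5], $\mathcal K_T$ is the best constant in
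$$\mathbb E\|z(0)\|_2^2\le\mathcal K_T\,\mathbb E\Big(\|z\|^2_{L^2(Q_0)}+\int_0^T\|Z\|_2^2\,dt\Big).\tag{2.1}$$

Until Section 6 the coefficients are deterministic. Reversing time in the solution and the coefficients, we study
$$w'=(\mathbf A+\mathbf C(t))w,\qquad w\in C_t\mathbb L^2\cap L^2_t\mathbb H^1 .\tag{2.2}$$
For $\phi\in H^1_t\mathbb L^2\cap L_t^2\mathbb H^2$, Green's formula gives
$$
\begin{aligned}
\frac d{dt}\langle w,\phi\rangle={}&\int_Gw\,(\phi_t+L\phi+B_1\cdot\nabla\phi+a_1\phi)\\
&+\int_\Gamma w\,(\phi_t+L_\Gamma\phi+B_2\cdot\nabla_\Gamma\phi+a_2\phi-\partial_\nu^{\mathcal A}\phi).
\end{aligned}\tag{2.3}
$$

**Lemma 2.1.** *Equation (2.2) preserves positivity. If $a_1,a_2\le\bar a$, then $\|w(t)\|_1\le e^{\bar a(t-s)}\|w(s)\|_1$ for $t\ge s$. If $1+|a_i|+|B_i|^2\le\varkappa(t)^2$ for $i=1,2$, then*
$$\frac d{dt}\|w\|_2^2+c\|w\|_{\mathbb H^1}^2\le C\min\big\{\varkappa^2\|w\|_2^2,\ \varkappa^{N+2}\|w\|_1^2\big\}.\tag{2.4}$$

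*Proof.* Positivity follows by testing with $w^-$ and using Gronwall's lemma. For the $\mathbb L^1$ bound, test the solutions with data $w(s)^\pm$ against $1$. Testing with $w$ gives the first bound in (2.4). The second follows from the first and Nash's inequality
$$\|w\|_2^2\le\epsilon\|w\|_{\mathbb H^1}^2+C\epsilon^{-N/2}\|w\|_1^2,$$
with $\epsilon$ a small multiple of $\varkappa^{-2}$. ∎

Let $\mathscr B=\{f\in C^2(\overline G):|f|\le1\}$, so that $\|w\|_1=\sup_{f\in\mathscr B}\langle w,f\rangle$.

**Lemma 2.2.** *For $f\in\mathscr B$ there is a continuous function $H_f$ on $[0,1]\times\overline G$, of class $W_p^{2,1}$ in $G$ and on $\Gamma$ for all $p<\infty$, such that*
$$\partial_sH_f=LH_f\ \text{ in }G,\qquad\partial_sH_f=L_\Gamma H_f\ \text{ on }\Gamma,\qquad H_f(0)=f.$$
*For $0<s\le s'\le1$, it satisfies*
$$|H_f|\le1,\qquad|\nabla H_f(s)|\le Cs^{-1/2},\qquad|H_f(s')-H_f(s)|\le C\Big(\frac{s'-s}s\Big)^{1/2}.\tag{2.5}$$

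*Proof.* Solve the closed equation on $\Gamma$, and then the Dirichlet problem in $G$. The maximum principle gives $|H_f|\le1$. Now rescale cylinders of radius $c\sqrt s$ to unit size. The local $W_p^{2,1}$ estimates [10, Chapter IV, §§9–10], applied first on $\Gamma$ and then in $G$ up to the boundary, bound the rescaled $W_p^{2,1}$ norm by $C$. For $p>N+2$, this norm controls the gradient and the $\frac12$-Hölder seminorm in time. Scaling back gives (2.5). ∎

If $f\in C_c^\infty(G)$, then $H_f(s)=S(s)f$, where $S$ is the Dirichlet semigroup of $L$.

The next estimate is used in both theorems.

**Lemma 2.3 (Loss of mass).** *Suppose $|a_i|\le\bar a$ and $|B_i|\le\bar b$ on $[t-s,t]$, where $s\le1$ and $\bar as\le1$. If $0\le g\le\exp(-1-\bar b^2s/\beta_0)$, then every real solution and every $f\in\mathscr B$ satisfy*
$$\langle w(t),f\rangle\le\Big(1-\frac g2+C\bar as+C\sqrt s\Big)\|w(t-s)\|_1+g\,\langle w(t-s),H_f(s)\rangle .$$

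*Proof.* We may take $t=s$. Let $p_\pm\ge0$ be the solutions with data $w(0)^\pm$, and put
$$h_\pm(t')=\tfrac12\big(1\mp H_f(s-t')\big)\in[0,1].$$
For $h=h_\pm$, we have in $G$
$$(\partial_{t'}+L+B_1\cdot\nabla)h^2\ge2\beta_0|\nabla h|^2-2\bar b\,h|\nabla h|\ge-\frac{\bar b^2}{2\beta_0}h^2 .$$
The same computation holds on $\Gamma$. By (2.3) and (2.5),
$$\frac d{dt'}\langle p_\pm,h_\pm^2\rangle\ge-\Big(\bar a+\frac{\bar b^2}{2\beta_0}\Big)\langle p_\pm,h_\pm^2\rangle-\frac{C\|p_\pm(0)\|_1}{\sqrt{s-t'}} .$$
Integrating, and using $h_\pm(0)^2\ge\frac14(1\mp2H_f(s))$, we get
$$\sum_\pm\langle p_\pm(s),h_\pm(s)^2\rangle\ge\frac g4\Big(\|w(0)\|_1-2\langle w(0),H_f(s)\rangle\Big)-C\sqrt s\,\|w(0)\|_1 .$$
Finally, $\pm f=1-2h_\pm(s)\le1-2h_\pm(s)^2$. Therefore
$$\langle w(s),f\rangle\le e^{\bar as}\|w(0)\|_1-2\sum_\pm\langle p_\pm(s),h_\pm(s)^2\rangle,$$
and the claim follows. ∎

**Lemma 2.4 (Skin effect).** *There is $c_0>0$ with the following property. If $\Phi\in H^1(G;\mathbb C)$ satisfies $L\Phi=\zeta\Phi$, where $\operatorname{Re}\zeta+|\operatorname{Im}\zeta|\ge\kappa^2$ and $\kappa\ge0$, then*
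$$\|\Phi\|_{L^2(G_0)}\le2e^{-c_0\kappa}\|\Phi\|_{L^2(G)} .$$

*Proof.* Assume $\kappa>0$. Let $d_\Gamma=\operatorname{dist}(\cdot,\Gamma)$ and $\xi=e^{c\kappa d_\Gamma}-1$. Test the equation with $\xi^2\overline\Phi$, and add the real part to the modulus of the imaginary part. Young's inequality gives
$$\kappa^2\int_G\xi^2|\Phi|^2\le4\int_G(\mathcal A\nabla\xi\cdot\nabla\xi)|\Phi|^2\le Cc^2\kappa^2\int_G(\xi^2+1)|\Phi|^2 .$$
For small $c$, this yields $\|\xi\Phi\|_{L^2(G)}\le\|\Phi\|_{L^2(G)}$. The result follows because $d_\Gamma$ has a positive lower bound on $G_0$. ∎

## 3. Construction of an Antiperiodic Floquet Solution

Fix a simple closed $C^2$ curve $\mathcal C\subset\Gamma$ of length $l_0$, with periodic arclength parametrization $\mathsf c$. Put $s_0=\beta_0/4$.

**Proposition 3.1.** *There are positive constants $D_0,\eta_0,C_1,C_2$ such that the following holds. Suppose that $D_0\le D\le\beta^{1/2}$ and that $n=l_0\beta/D$ is an even integer. Put*
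$$P=\frac D{s_0\beta^2},\qquad\kappa=P^{-1/2}.$$
*Then there is a real, $P$-periodic, tangential $C^1$ field $B_2$ with $|B_2|\le C_1\beta$ and the following property. For each $a_0\in[0,\eta_0/P]$, equation (2.2) with $a_1=0$, $B_1=0$, $a_2=a_0$ has a nonzero solution $e^{\alpha t}\Phi(t)$ such that*
$$\Phi(t+P)=-\Phi(t),\qquad\alpha\in\mathbb R,\qquad|\alpha|P\le1,\qquad\alpha\ge a_0-C_2\big(\kappa+\kappa^2e^{-D/20}\big).$$

*Proof.* Set $\rho=D/\beta=l_0/n$ and $\epsilon=\sqrt P+e^{-D/20}$. Both $\rho$ and $D\epsilon$ tend to zero uniformly as $D_0\to\infty$. We shall fix a large constant $K$, then a small $\eta_0\le1$, and finally a large $D_0$. The constants $C$ do not depend on these choices.

**Step 1. The moving wells.** For $1\le j\le n$, put $x_j(t)=\mathsf c(j\rho+s_0\beta t)$. Add stationary points $x_j$, $n<j\le n'$, forming a maximal $\rho$-separated subset of $\{x\in\Gamma:\operatorname{dist}(x,\mathcal C)\ge\rho\}$. At each time the $n'$ points are $\rho/2$-separated, and
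$$d(t,x):=\min_j|x-x_j(t)|\le2\rho\qquad(x\in\Gamma).$$
After time $P$, the moving points have been permuted cyclically. Define
$$\varrho_j=\big(1+\beta^2|x-x_j(t)|^2\big)^{1/2},\qquad V=-\log\sum_je^{-\varrho_j},\qquad B_2=-2\mathcal A_\Gamma\nabla_\Gamma V .$$
A ball of radius $k\rho$, $k\ge1$, contains at most $Ck^N$ of the points. Hence, on $\Gamma$,
$$\beta d-C\le V\le\beta d+1,\qquad\sum_{|x-x_j|>3\rho}e^{V-\varrho_j}\le Ce^{-D}.\tag{3.1}$$
Differentiation gives $|\nabla_\Gamma V|\le\beta$ and $|V_t|+|\nabla_\Gamma^2V|\le C\beta^2$. In particular, $|B_2|\le C_1\beta$.

Let
$$q:=e^V(\partial_t+L_\Gamma)e^{-V}=\sum_je^{V-\varrho_j}q_j,\qquad q_j=\mathcal A_\Gamma\nabla_\Gamma\varrho_j\cdot\nabla_\Gamma\varrho_j-L_\Gamma\varrho_j-\partial_t\varrho_j .$$
We have $|\partial_t\varrho_j|\le s_0\beta^2$ and $|L_\Gamma\varrho_j|\le C\beta^2/\varrho_j$, so $q_j\ge-C\beta^2$ for every $j$.

If $|x-x_j|\le3\rho$, then $x-x_j$ is almost tangential, and $|\nabla_\Gamma\varrho_j|^2\ge\frac12\beta^2(1-\varrho_j^{-2})$. Thus $q_j\ge\beta^2(s_0-C/\varrho_j)$ for these $j$. With (3.1), we obtain
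$$q\ge\beta^2\Big(s_0-Ce^{-D}-\frac C{1+\beta d}\Big)\ge\frac DP\Big(\frac12-Ce^{-V}\Big).$$

Write $\mathcal L=\partial_t+L_\Gamma+B_2\cdot\nabla_\Gamma$. Then $\mathcal LV=-q-\mathcal A_\Gamma\nabla_\Gamma V\cdot\nabla_\Gamma V$. For $0\le u\le D$, put
$$\Psi_u=\log(1+e^{V-u}),\qquad\Psi_u'=\frac{e^{V-u}}{1+e^{V-u}} .$$
The second derivative of $\log(1+e^x)$ is at most its first derivative. Therefore
$$\mathcal L\Psi_u\le-q\Psi_u'\le\frac DP\Big(-\frac12\Psi_u'+Ce^{-u}\Big).\tag{3.2}$$
By (3.1), the function $\Psi=D^{-1}\Psi_{D/20}$ satisfies $\Psi+\mathbb 1_{\{d\ge\rho/10\}}\le C\Psi'_{D/20}$. So there is $c_1>0$ such that
$$P\mathcal L\Psi\le-c_1\Psi-c_1\mathbb 1_{\{d\ge\rho/10\}}+Ce^{-D/20}.\tag{3.3}$$

**Step 2. The exchange with the bulk.** Multiplying solutions by $e^{-a_0t}$, we work with $a_1=-a_0$ and $a_2=0$. Write $w(t)$ for the solution with datum $w$, and put $Uw=w(P)$. The evolution is positive and contracts $\mathbb L^1$. By (2.4) and the Aubin–Lions lemma, $U$ is compact on the real space $\mathbb L^2$.

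Let $w_G$ be the bulk component of $w$. In (2.3), use the test function $e^{-a_0(t-t')}H_f(t-t')$ with $f\in\mathscr B\cap C_c^\infty(G)$. Only the conormal term remains, so
$$\big|w(t)-e^{-a_0t}S(t)w_G\big|_G\le C\sqrt P\,\|w\|_1\qquad(0\le t\le P).\tag{3.4}$$
In particular, $|w(t)|_G\le C\mathcal E(w)$, where
$$\mathcal E(w):=|w|_G+\epsilon\|w\|_1 .$$

Call $\phi\in C^{1,2}([0,P]\times\Gamma)$ *admissible* if
$$|\phi|+P^{1/2}|\nabla_\Gamma\phi|+P|\nabla_\Gamma^2\phi|+P|\phi_t|\le C .$$
Such a function extends to $\overline G$ with the same bounds, up to a constant. Then (2.3) and (3.4) give
$$\Big|\Big[\int_\Gamma w(t)\phi(t)\Big]_0^P-\int_0^P\!\!\int_\Gamma w(t)\,\mathcal L\phi\Big|\le C\mathcal E(w).\tag{3.5}$$

**Step 3. Five inequalities.** Take a smooth function $0\le\zeta\le1$, equal to $1$ on $B_{1/10}$ and supported in $B_{1/5}$. The functions $\zeta_j=\zeta((x-x_j(t))/\rho)$ have disjoint supports. Define
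$$\mathsf Mw=\Big(\int_\Gamma\zeta_j(0)w\Big)_{j\le n'},\qquad\mathsf N(w)=\int_\Gamma\Psi(0)|w|,\qquad\mathsf N_0(w)=\int_\Gamma\Psi_0(0)|w| .$$
Equip $\mathbb R^{n'}$ with the $\ell^1$ norm $|\cdot|_1$. Let $\Pi$ send $e_j$ to $e_{j+1}$ cyclically for $j\le n$, and fix the other basis vectors. Put $g=\exp(-1-C_1^2K^2/\beta_0)$. We claim that
$$|Uw-e^{-a_0P}S(P)w_G|_G\le C\sqrt P\,\|w\|_1,\tag{3.6}$$
$$\mathsf N(Uw)\le e^{-c_1}\mathsf N(w)+C\mathcal E(w),\tag{3.7}$$
$$|\mathsf MUw-\Pi\mathsf Mw|_1\le C\big(\mathsf N(w)+\mathcal E(w)\big),\tag{3.8}$$
$$\mathsf N_0(Uw)\le C\|w\|_1+CD\big(\mathsf N(w)+\mathcal E(w)\big),\tag{3.9}$$
$$\|Uw\|_1\le\Big(1-\frac g2+C\eta_0+C\sqrt P\Big)\|w\|_1+g\Big(|w|_G+|\mathsf Mw|_1+\frac CK\mathsf N_0(w)\Big).\tag{3.10}$$

The first is (3.4). For the others, let $p(t)\ge|w(t)|$ be the solution with datum $|w|$.

Apply (3.5) to $p$ and the admissible function $e^{c_1t/P}\Psi$. By (3.3),
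$$e^{c_1}\mathsf N(p(P))+\frac{c_1}P\int_0^P\!\!\int_{\Gamma\cap\{d\ge\rho/10\}}p\le\mathsf N(w)+C\mathcal E(w).\tag{3.11}$$
This proves (3.7).

For any choice of signs, $\phi=\sum_j\pm\zeta_j$ is admissible. Since $\beta/\rho+\rho^{-2}\le C/P$, it satisfies $|\mathcal L\phi|\le CP^{-1}\mathbb 1_{\{d\ge\rho/10\}}$. Hence (3.5) and (3.11) give (3.8).

Next put $u(t)=\frac D{20}(1-t/P)$. The function $D^{-1}\Psi_{u(t)}$ is admissible. Its extra time derivative is absorbed by the negative term in (3.2), so
$$\mathcal L\big(\Psi_{u(t)}\big)\le C\frac DPe^{-u(t)} .$$
The right side has integral at most $C$ over $(0,P)$. Applying (3.5) to $p$ gives (3.9).

Finally, let $s=K^2/\beta^2$. For large $D_0$, we have $s\le\min(P,\rho^2)$. By (2.5) and (3.1), on $\Gamma$,
$$\Big|H_f(s)-\sum_jH_f(s,x_j(0))\,\zeta_j(0)\Big|\le\frac{C\,d(0,\cdot)}{\sqrt s}\le\frac CK\Psi_0(0).$$
Thus $\langle w,H_f(s)\rangle\le|w|_G+|\mathsf Mw|_1+CK^{-1}\mathsf N_0(w)$. Since $\|Uw\|_1\le\|w(s)\|_1$, Lemma 2.3 gives (3.10).

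**Step 4. A homotopy to a model operator.** Let $Je_j$ have zero bulk component, and let its surface component be the uniform probability density on $\Gamma\cap B(x_j(0),1/\beta)$. Then $\mathsf MJ=I$, and $V(0,\cdot)\le2$ on the supports of these densities. Define
$$U_0w=\big(e^{-a_0P}S(P)w_G,\,0\big)+J\Pi\mathsf Mw .$$
The operator $U_0$ also satisfies (3.6)–(3.10):

- The left sides of (3.6) and (3.8) vanish.
- The bound $V\le2$ gives (3.7) and (3.9).
- The inequalities $\|U_0w\|_1\le|w|_G+|\mathsf Mw|_1\le\|w\|_1$ give (3.10).

All five left sides are convex in the operator. The inequalities therefore hold for $U_\vartheta=\vartheta U+(1-\vartheta)U_0$, $0\le\vartheta\le1$.

Suppose that
$$U_\vartheta w=-(1-\eta)w,\qquad\|w\|_1=1,\qquad0<\eta\le\eta_0 .$$
We show that $\eta\le C_3\epsilon$ for some constant $C_3$.

Write $S=S(P)$. By (2.5) and duality, $S^j(I-S)$ has norm at most $Cj^{-1/2}$ on $L^1(G)$, provided $(j+1)P\le1$. Fix $j$ so that this bound is at most $1$. Since $S$ is a contraction, $|S^iw_G-(-1)^iw_G|_G\le i|(I+S)w_G|_G$. Using $i=j$ and $i=j+1$, and then (3.6), we find
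$$|w|_G\le(2j+1)|(I+S)w_G|_G\le C\sqrt P+C\eta_0|w|_G .$$
For small $\eta_0$, it follows that $|w|_G\le C\sqrt P$ and $\mathcal E(w)\le C\epsilon$. Then (3.7) gives $\mathsf N(w)\le C\epsilon$, and (3.9) gives $\mathsf N_0(w)\le C$.

Fix $K$ so that the term $CK^{-1}\mathsf N_0(w)$ in (3.10) is at most $1/8$. This fixes $g$. For small $\eta_0$ and large $D_0$, (3.10) now forces $|\mathsf Mw|_1\ge1/4$. Since $\Pi$ is an isometry, (3.8) yields
$$\frac\eta4\le|(\Pi+1-\eta)\mathsf Mw|_1\le C\epsilon,$$
as required.

**Step 5. Parity.** Take $\eta=2C_3\epsilon$, which is at most $\min(\eta_0,1/2)$ for large $D_0$. By Step 4, $I+U_\vartheta/(1-\eta)$ is injective for all $\vartheta$. Its Leray–Schauder degree on the unit ball is therefore independent of $\vartheta$. By the index formula [4, §8], this degree is $(-1)^{k(\vartheta)}$, where $k(\vartheta)$ counts the eigenvalues of $U_\vartheta$ in $(-\infty,-1+\eta)$ with algebraic multiplicity.

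The bulk block of $U_0$ is self-adjoint and nonnegative. The surface block $J\Pi\mathsf M$ has the same nonzero eigenvalues, with multiplicities, as $\Pi\mathsf MJ=\Pi$. Since $n$ is even, the only negative eigenvalue of $\Pi$ is $-1$, and it is simple. Thus $k(0)=1$, and $k(1)$ is odd.

So $U$ has a real eigenvalue $-m$ with $m>1-\eta$. Contractivity in $\mathbb L^1$ gives $m\le1$. Restoring the factor $e^{a_0t}$, we obtain the desired solution with $\alpha=a_0+P^{-1}\log m$. The stated bounds follow from $-2\eta\le\log m\le0$. ∎

## 4. Lower Bound for the Cost: Proof of Theorem 1.1

Let $T\le1$ and $R=1+T^{-1}+\sqrt a$. Deterministic solutions of the adjoint equation have $Z=0$. By (2.1), after reversing time in the coefficients,
$$\mathcal K_T\ge\mathcal R(w)^2,\qquad\mathcal R(w):=\frac{\|w(T)\|_2}{\|w\|_{L^2(Q_0)}},$$
for solutions $w$ of (2.2).

**Step 1. Small time and large reaction.** Take all lower-order coefficients zero and $w(0)=(0,1)$. Conservation of mass gives $\|w(T)\|_2\ge c$. Testing with $e^{2kd_\Gamma}w$ gives
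$$\|e^{kd_\Gamma}w(t)\|_2\le Ce^{Ck^2t}.$$
With $k$ a small multiple of $1/T$, we obtain $\log\mathcal R(w)\ge c/T-C$.

Next take $a_2=a$ and the other coefficients zero. The generator is self-adjoint with compact resolvent. Testing it on the constant $1$ shows that its top eigenvalue satisfies $\alpha\ge a|\Gamma|/(|G|+|\Gamma|)$. Lemma 2.4 gives $\log\mathcal R(w)\ge c\sqrt a-C$ for the corresponding solution $w=e^{\alpha t}\Phi$.

If $T_0$ is small, one of these two examples gives $\log\mathcal K_T\ge cR$. This proves the theorem when $b/R\le x_0$, for any fixed $x_0$.

**Step 2. Large convection.** Let $x=b/R\ge x_0$, with $x_0$ large, and put $\beta=b/C_1$. Since $b\ge x$, we can choose $D\in[60\log x,120\log x]$ satisfying the hypotheses of Proposition 3.1. Then
$$\kappa\asymp\frac b{\sqrt{\log x}}\asymp\Lambda(R,b),\qquad C_2\kappa^2e^{-D/20}\le\frac{CR^2}x .$$
Take $a_0=\min\{a,\,C_2\kappa^2e^{-D/20}\}$, which satisfies $a_0P\le\eta_0$. Let $w=e^{\alpha t}\Phi$ be the solution given by the proposition.

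If $\sqrt a\ge1/T$, then $CR^2/x\le a$, so $\alpha\ge-C_2\kappa$. Otherwise $RT\le3$. In both cases, the negative part of $\alpha$ satisfies
$$T\alpha^-\le C_2\kappa T+CR/x.\tag{4.1}$$

Antiperiodicity gives
$$\Phi(t)=\sum_{k\text{ odd}}\Phi_ke^{i\pi kt/P},\qquad L\Phi_k=\Big(\alpha+\frac{i\pi k}P\Big)\Phi_k\quad\text{in }G .$$
Since $\alpha+\pi|k|/P\ge\kappa^2$, Lemma 2.4 and Parseval's identity yield
$$\int_0^P\|\Phi\|_{L^2(G_0)}^2\,dt\le4e^{-2c_0\kappa}\int_0^P\|\Phi\|_2^2\,dt .$$
The function $\|\Phi(t)\|_2$ is $P$-periodic. By (2.4) on $[T,T+P]$, its maximum is at most $e^{CD}\|\Phi(T)\|_2$. Summing over the periods that meet $(0,T)$, we obtain
$$\log\mathcal R(w)\ge c_0\kappa-CD-T\alpha^- .$$
Choose $T_0\le c_0/(4C_2)$. For large $x_0$, we also have $CD+CR/x\le c_0\kappa/4$. By (4.1),
$$\log\mathcal R(w)\ge\tfrac12c_0\kappa\ge c\,\Lambda(R,b).$$
Theorem 1.1 follows. ∎

## 5. An Observability Inequality for Real Deterministic Coefficients

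We need a Carleman estimate only for functions that vanish near the boundary. For $\lambda\ge1$, put
$$\tau(t)=\lambda\Big(\frac1t+\frac1{T-t}\Big),\qquad\text{so that}\qquad\tau\ge\frac{4\lambda}T,\quad|\tau'|\le\frac{\tau^2}\lambda,\quad|\tau''|\le2\tau^3.\tag{5.1}$$

**Lemma 5.1.** *There are a function $r\in C^4(\overline G)$ and constants $m_0>\max r$, $\lambda_0$ and $C$ with the following properties. We have $r>0$ in $G$, while $r=0$ and $\nabla r\neq0$ on $\Gamma$. Let $T\le1$, $\lambda\ge\lambda_0$ and $\theta=e^{\tau(r-m_0)}$. Suppose that $z\in C_tL^2\cap L^2_tH_0^1$ solves*
$$z_t-Lz=F_0+\nabla\cdot F,\qquad F_0,F\in L^2(Q),$$
*and that $z,F_0,F$ vanish in a neighbourhood of $\Sigma$. Then*
$$\iint_Q\theta^2\tau^3z^2\le C\iint_{Q_0}\theta^2\tau^3z^2+C\iint_Q\theta^2\big(F_0^2+\tau^2|F|^2\big).$$

This is the estimate of Imanuvilov and Yamamoto [8]. With the stated dependence on $T$, it is a deterministic special case of [1, Theorem 1.1], taking $r=e^{\mu_0\psi}-1$ and large parameter $\lambda T$.

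**Proposition 5.1.** *Let $R\ge1$, $b\ge0$, $T=1/R$ and $\Lambda=\Lambda(R,b)$. Suppose the coefficients are real and satisfy*
$$|a_1|\le R^{3/2},\qquad|B_1|\le R^{1/2},\qquad|a_2|\le R^2,\qquad|B_2|\le b.\tag{5.2}$$
*Then every solution of (2.2) satisfies $\|w(T)\|_2\le e^{C\Lambda}\|w\|_{L^2(Q_0)}$.*

*Proof.* We may take $w$ real and nonzero. The definition of $\Lambda$ gives
$$\Lambda/R\ge c\,(e+b/R)^{1/2},\qquad b\le C\Lambda^2.\tag{5.3}$$
Lemma 2.1, with $\bar a=R^2$ and $\varkappa=C\Lambda^2$, then yields
$$\|w(t)\|_2\le e^{C\Lambda}\|w(s)\|_2\qquad(0\le s\le t\le T).\tag{5.4}$$

Set $\lambda=C_*\Lambda/R$, where the large constant $C_*$ is chosen last. Thus $\tau\ge4\lambda R=4C_*\Lambda$. The function
$$v=e^{-m_0\tau}w$$
solves (2.2) with $a_i$ replaced by $a_i+\gamma$, where $\gamma=-m_0\tau'$. Normalize $w$ so that
$$\max_t\|v(t)\|_1=\|v(t_0)\|_1=1,\qquad t_0\in(0,T).$$

Apply (2.4) to $\tilde v=\tau^{-N-2}v$, with $\varkappa=C\tau^2$. Its right side is at most $C$, and $\tilde v$ vanishes at $t=0$. Hence
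$$\sup_t\|\tilde v(t)\|_2^2+\int_0^T\|\tilde v\|_{\mathbb H^1}^2\,dt\le C.\tag{5.5}$$
Once $C_*$ is fixed, (5.5) at $t=T/2$ and (5.4) give $\|w(T)\|_2\le e^{C\Lambda}$. It therefore suffices to prove that $\|w\|_{L^2(Q_0)}\ge1$. Suppose the contrary.

**Step 1. Decay away from the boundary.** Take a smooth $\chi$ with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. Put $k=N+4$, $\xi=\chi(\tau r)$ and $z=\tau^{-k}\xi w$. Then
$$z_t-Lz=\Big(a_1-\frac{k\tau'}\tau\Big)z-\nabla\cdot(B_1z)+F_*,$$
where
$$F_*=\tau^{-k}\big[(\xi_t-L\xi+B_1\cdot\nabla\xi)w-2\mathcal A\nabla\xi\cdot\nabla w\big].$$
The term $F_*$ is supported in $\{\tau r\le2\}$, and $\theta|F_*|\le C(|\tilde v|+|\nabla\tilde v|)$. In Lemma 5.1, the other two source terms are absorbed by (5.2) when $C_*$ is large. Using (5.5), also on the set $\{\tau r\le2\}$, we get
$$\iint_Q\tau^{-2k}e^{2\tau r}v^2\le C .$$

Let $\tau_0=\tau(t_0)$, $\gamma_0=\gamma(t_0)$ and $I=\{|t-t_0|<\tau_0^{-3/2}\}$. By (5.1), $I\subset(0,T)$, and on $I$
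$$\frac{\tau_0}2\le\tau\le2\tau_0,\qquad|\gamma|\le\frac{4m_0\tau_0^2}\lambda,\qquad|\gamma-\gamma_0|\le C\tau_0^{3/2}.\tag{5.6}$$
Consequently,
$$\int_I\int_Ge^{\tau_0r/2}|v|\le C\tau_0^k.\tag{5.7}$$

**Step 2. Slowly varying test functions.** Introduce two scales,
$$h=K/\tau_0,\qquad\delta=h/\varepsilon .$$
We shall fix $K$ large, then $\varepsilon\in(0,1)$ small, and then $C_*$. Constants $C$ may depend on $K$, but not on $\varepsilon$ or $C_*$. Constants $C_\varepsilon$ may also depend on $\varepsilon$. With $\bar a=R^2+4m_0\tau_0^2/\lambda$, we have $|a_i+\gamma|\le\bar a$ on $I$, and
$$\bar a\delta^2+R\delta\le C_\varepsilon/\lambda.\tag{5.8}$$
For large $C_*$, the right side is at most $1/2$, and $2\delta^2\le\frac14\tau_0^{-3/2}$.

Let $|t_1-t_0|\le\frac14\tau_0^{-3/2}$. Call a function $\phi$ on $\mathbb R\times\overline G$ *slow at $t_1$* if it vanishes for $t\notin[t_1-2\delta^2,t_1-\delta^2]$ and
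$$|\phi|\le C,\qquad|\phi(t,x)-\phi(\bar t,\bar x)|\le C\,\frac{|t-\bar t|^{1/2}+|x-\bar x|}\delta .$$
Put $\omega(t)=(1+|t-t_1|/\delta^2)^{-4}$ and $\Gamma_\ell=\{r=\ell\}$. We claim that there are $r_*>0$ and $C_4$, independent of $K$, such that for slow $\phi$ and $0\le\ell\le r_*$,
$$\Big|\int_I\int_{\Gamma_\ell}v\phi\Big|\le C\varepsilon\int_I\omega\int_{\Gamma_\ell}|v|+C\tau_0^{1/2}\int_I\omega\int_{\{r>\ell\}}e^{C_4(r-\ell)/h}|v|.\tag{5.9}$$

To prove this, cover a collar $\{r\le2r_*\}$ by finitely many charts with coordinates $(x',r)$. By a partition of unity in $x'$, we may work in one chart. There $L$ has Lipschitz principal coefficients $\tilde a^{ij}$ and bounded first-order coefficients.

Let $\mathcal P=\partial_t+L+B_1\cdot\nabla+a_1+\gamma$ and $\mathsf g=\mathcal A\nabla r\cdot\nabla r/|\nabla r|$. Suppose $\Xi$ is $C^2$ on $\{r\ge\ell\}$, has compact support in $I$ and in the chart, and vanishes on $\Gamma_\ell$. Testing the equation with its extension by zero gives
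$$\int_I\int_{\Gamma_\ell}v\,\mathsf g\,\partial_r\Xi=-\int_I\int_{\{r>\ell\}}v\,\mathcal P\Xi.\tag{5.10}$$

Fix a real Schwartz function $\Upsilon(t,x')$ of integral $1$ whose Fourier transform is supported in the unit ball. For each $y'$, solve the Cauchy problem with frozen coefficients
$$\Big(\partial_t+\sum_{i,j}\tilde a^{ij}(y',\ell)\partial_i\partial_j+h^2\gamma_0\Big)E_{y'}=0,\qquad E_{y'}|_{r=0}=0,\quad\partial_rE_{y'}|_{r=0}=\Upsilon .$$
After Fourier transformation in $(t,x')$, this is an ordinary differential equation in $r$. Its leading coefficient is bounded below. Its other coefficients are polynomials in the frequency, uniformly bounded on the unit ball because $h^2|\gamma_0|\le1$. Differentiating the matrix exponential in the frequency shows that, for some $C_4$ and all $r\ge0$,
$$|\partial^\mu E_{y'}|\le Ce^{(C_4-1)r}(1+|t|+|x'|)^{-N-8},\qquad|\mu|\le2.\tag{5.11}$$

Let $\tilde\phi=(\phi/\mathsf g)|_{\Gamma_\ell}$, and define
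$$\Xi_0=h^{-N}\iint\tilde\phi(s,y')\,E_{y'}\Big(\frac{t-s}{h^2},\frac{x'-y'}h,\frac{r-\ell}h\Big)\,ds\,dy' .$$
On $\Gamma_\ell$, we have $\Xi_0=0$, and $\partial_r\Xi_0$ is the convolution of $\tilde\phi$ with $\Upsilon$ at parabolic scale $h$. The modulus of continuity and the time support of $\tilde\phi$ therefore give
$$|\partial_r\Xi_0-\tilde\phi|\le C\varepsilon\,\omega(t)\quad\text{on }\Gamma_\ell .$$
Freezing the coefficients causes an error of at most $C(|x'-y'|+r-\ell)$ in $\tilde a^{ij}$. Hence (5.11) yields
$$h^{-1}|\Xi_0|+|\nabla\Xi_0|+|(\partial_t+L+\gamma_0)\Xi_0|\le C\omega(t)e^{C_4(r-\ell)/h}.$$

Set $\Xi=\chi_1(t)\chi_2(x)\Xi_0$. Here $\chi_2$ is a fixed cutoff in the chart, $\chi_1\in C_c^\infty(I)$ satisfies $|\chi_1'|\le C\tau_0^{3/2}$, and both equal $1$ on the support of $\tilde\phi$. By (5.2) and (5.6),
$$|B_1|\le\tau_0^{1/2},\qquad|a_1|+|\gamma-\gamma_0|\le C\tau_0^{3/2}.$$
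Thus $|\mathcal P\Xi|\le C\tau_0^{1/2}\omega\,e^{C_4(r-\ell)/h}$. Substituting in (5.10) proves (5.9).

**Step 3. The bulk carries little mass.** Put
$$\varpi(t)=\Big(1+\frac{|t-t_0|}{\delta^2}\Big)^2,\qquad\mathfrak m=\frac1{\tau_0}+\sup_{t\in I}\frac{|v(t)|_G}{\varpi(t)} .$$
Since $\varpi(t)\le\varpi(t_1)(1+|t-t_1|/\delta^2)^2$, we have
$$\delta^{-2}\int_I\omega\,|v|_G\,dt\le C\varpi(t_1)\mathfrak m .$$
Fix $K=8C_4(k+3)$ and put $\iota=1/(4k+12)$, so that $C_4/h=\iota\tau_0/2$. Hölder's inequality, (5.7) and $\mathfrak m\ge\tau_0^{-1}$ give
$$X:=\delta^{-2}\int_I\omega\int_Ge^{C_4r/h}|v|\le C\big(\varpi(t_1)\mathfrak m\big)^{1-\iota}\tau_0^{(k+2)\iota}\le C\tau_0^{1/4}\varpi(t_1)\mathfrak m .$$
Taking $\ell=0$ in (5.9), we obtain
$$\delta^{-2}\Big|\int_I\int_\Gamma v\phi\Big|\le C\varepsilon+C\tau_0^{3/4}\varpi(t_1)\mathfrak m.\tag{5.12}$$

Next apply (5.9) to $\phi/|\nabla r|$ in the collar, integrate in $\ell$, and use the coarea formula. Integrating the exponential in $\ell$ gains a factor $h$. The region $\{r>r_*\}$ contributes at most $C\delta^2e^{-C_4r_*/h}X\le C\delta^2hX$. Therefore
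$$\delta^{-2}\Big|\int_I\int_Gv\phi\Big|\le C\big(\varepsilon+\tau_0^{-1/4}\big)\varpi(t_1)\mathfrak m.\tag{5.13}$$

Fix $0\le\zeta_0\in C_c^\infty(1,2)$ of integral $1$. For $f\in\mathscr B$, (2.5) shows that
$$\phi_f(t,x)=\zeta_0\Big(\frac{t_1-t}{\delta^2}\Big)H_f(t_1-t,x)$$
is slow at $t_1$. If also $f\in C_c^\infty(G)$ and $s\le2\delta^2$, then (2.3) and (2.5) give
$$\Big|\int_Gv(t_1)f-\int_Gv(t_1-s)H_f(s)\Big|\le C\delta+C(R\delta+\bar a\delta^2)\varpi(t_1)\mathfrak m .$$
Average in $s$ against $\delta^{-2}\zeta_0(s/\delta^2)$, use (5.13) and (5.8), and take the supremum over $f$. We get
$$|v(t_1)|_G\le C\delta+\big(C\varepsilon+C\tau_0^{-1/4}+C_\varepsilon/\lambda\big)\varpi(t_1)\mathfrak m .$$
This covers $|t_1-t_0|\le\frac14\tau_0^{-3/2}$. At the other times of $I$, we have $|v|_G/\varpi\le1/\varpi\le C_\varepsilon/\tau_0$. For small $\varepsilon$ and large $C_*$, absorption gives
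$$\mathfrak m\le C_\varepsilon/\tau_0 .$$

Now take $t_1=t_0$ in (5.12) and (5.13). Fixing $\varepsilon$ small enough, and then taking $C_*$ large, we find that for every $f\in\mathscr B$,
$$\delta^{-2}\Big|\int_I\langle v,\phi_f\rangle\,dt\Big|\le C\varepsilon+C_\varepsilon\tau_0^{-1/4}\le\frac14.\tag{5.14}$$

**Step 4. Loss of mass at the maximum.** Apply Lemma 2.3 to $v$ at time $t_0$, with $s\in[\delta^2,2\delta^2]$ and
$$g=\exp\big(-1-2(R+b^2)\delta^2/\beta_0\big).$$
Average in $s$ as before, and take the supremum over $f\in\mathscr B$. Since $\|v(t)\|_1\le\|v(t_0)\|_1=1$, (5.8) and (5.14) give
$$1\le1-\frac g2+\frac C\lambda+\frac g4 .$$
By (5.3), this implies
$$g\le\frac C\lambda\le\frac C{C_*}(e+b/R)^{-1/2}.$$
On the other hand, $\delta\le C/(C_*\Lambda)$, so the definition of $\Lambda$ gives
$$(R+b^2)\delta^2\le\frac C{C_*^2}\big(1+\log(e+b/R)\big).$$
Hence $g\ge e^{-2}(e+b/R)^{-1/2}$ for large $C_*$. The two bounds for $g$ are incompatible once $C_*$ is large enough, which proves the proposition. ∎

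## 6. Application to the Stochastic System: Proof of Theorem 1.2

Let $R$ be the first argument of $\Lambda$ in the statement, let $b=\|B_2\|_\infty$, and put $\Lambda=\Lambda(R,b)$. Null controls can be extended by zero, so we may replace $T$ by $1/R\le T$. The bounds (5.2) then hold almost surely.

**Step 1. Sources in $\mathbb H^{-1}$.** For deterministic coefficients, consider
$$w'=(\mathbf A+\mathbf C)w+F,\qquad F\in L^2(0,T;\mathbb H^{-1}).$$
Let $w_F$ be its solution with zero initial value. Let $w_0$ solve the same problem with the damping term $-C\Lambda^4w_0$ added. For large $C$, the energy estimate gives
$$\sup_t\|w_0\|_2\le C\|F\|_{L^2(0,T;\mathbb H^{-1})}.$$
The difference $w_F-w_0$ solves the undamped equation with source $C\Lambda^4w_0$. Duhamel's formula and (5.4) therefore give $\sup_t\|w_F\|_2\le e^{C\Lambda}\|F\|_{L^2(0,T;\mathbb H^{-1})}$. Applying Proposition 5.1 to $w-w_F$, we obtain
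$$\|w(T)\|_2\le e^{C\Lambda}\big(\|w\|_{L^2(Q_0)}+\|F\|_{L^2(0,T;\mathbb H^{-1})}\big).\tag{6.1}$$

**Step 2. Removing the martingale.** Let $(z,Z)$ solve the adjoint stochastic equation. Define $m$ by
$$dm=\mathbf Am\,dt+Z\,dW,\qquad m(0)=0 .$$
This equation has a unique variational solution, and Itô's formula gives (see [3])
$$\mathbb E\int_0^T\|m\|_{\mathbb H^1}^2\,dt\le C\,\mathbb E\int_0^T\|Z\|_2^2\,dt .$$
The stochastic integrals cancel in $z-m$. Thus, for almost every sample, $w(t)=(z-m)(T-t)$ solves the equation of Step 1, with time-reversed coefficients and source
$$F(t)=\big((2\mathbf A+\mathbf C)m\big)(T-t).$$
We have $\|F(t)\|_{\mathbb H^{-1}}\le C\Lambda^2\|m(T-t)\|_{\mathbb H^1}$ and $w(T)=z(0)$. Squaring (6.1) and taking expectations yields
$$\mathbb E\|z(0)\|_2^2\le e^{C\Lambda}\,\mathbb E\Big(\|z\|_{L^2(Q_0)}^2+\int_0^T\|Z\|_2^2\,dt\Big).$$
By (2.1), Theorem 1.2 is proved. ∎
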